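# Exact selection of the number of neighbors by cross-validation: functional data and a transition at dimension twelve

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of neighbors chosen by leave-one-out cross-validation for the uniformly weighted kNN regression estimator. The regression operator is bounded, and the errors are independent of the covariate and log-concave. For Gaussian curves with polynomially decaying eigenvalues, such as Brownian motion, cross-validation ranks all values $k\le n^c$ (for a small $c>0$) exactly as their integrated squared errors do, with probability tending to one. No smoothness is required. On an arbitrary semi-metric space the same holds for $c<1/11$, for almost every noise level and along a set of sample sizes of density one. For smooth models on the $p$-dimensional torus, with unrestricted $k$, there is a transition at $p=12$. If $p\ge13$, the selection is exact along a set of sample sizes of density one. If $p\le11$ it is not, and for $p\ne3,6$ the selected number has a Chernoff limit law.

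*Keywords:* Functional data analysis; kNN estimator; Cross-validation; Hubs; Cube root asymptotics.

## 1. Introduction

The number of neighbors of a kNN estimator is usually chosen by cross-validation. For multivariate data, consistency and asymptotic optimality of this choice go back to Li [14, 15]. Finite-sample risk bounds are given in [8, Chapter 8] and by Azadkia [2], and Ouyang et al. [17] give asymptotics for the selected parameter of kernel-weighted estimators. The best known description of such a parameter is that of Härdle et al. [10]. In dimension one, a cross-validated bandwidth misses the optimal one by an asymptotically normal relative error of order $n^{-1/10}$.

For functional covariates (see [7]), Rachdi and Vieu [19] proved the asymptotic optimality of cross-validated bandwidths. Data-driven kNN estimators were studied by Kara et al. [11]. The selected number $\hat k$ depends on the whole sample, and they deal with this by bounding the error uniformly over a range $k_{1,n}\le k\le k_{2,n}$. Their bound applies to every selector. For that reason it combines the bias of $k_{2,n}$ with the variance of $k_{1,n}$, and it does not say which value cross-validation returns.

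Our purpose is to identify this value, for uniform weights and additive log-concave errors. The results quoted above say that $\hat k$ is nearly as good as the best choice. We show that in high and infinite dimension it can be *equal* to the best choice, with probability tending to one.

- On any semi-metric space, this holds among the values $k\le n^c$ with $c<1/11$, for almost every noise level and most sample sizes.
- For Gaussian curves with polynomially decaying eigenvalues and a smaller $c$, no noise level and no sample size has to be excluded.
- For smooth models on the $p$-dimensional torus, with no restriction on $k$, the risk-optimal number is found for most sample sizes when $p\ge13$, and this fails when $p\le11$. The relative error is then $O_P(n^{-p/(3p+12)})$, with a non-Gaussian limit law that we identify for $p\neq3,6$. For $p=1$ the order is $n^{-1/15}$.

The second result comes from *hubs*, that is, observations which are neighbors of unusually many points [20]. The uneven selection of neighbors is known as an obstacle to consistency; see [9], and [18] for related properties of small Gaussian balls. Here it helps, because it makes the true errors fluctuate on a larger scale than the error of cross-validation.

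Section 2 gives the model and Section 3 the main results. Applications are in Section 4, proofs in Section 5, and limitations are discussed in Section 6.

## 2. Models and Estimators

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. The covariate $X$ has law $\mu$ on a space $\mathcal F$ with a measurable semi-metric $d$, and

$$Y=m(X)+\sigma\varepsilon,\qquad \sigma>0 .$$

Let $B(x,h)$ be the closed ball and $\phi_x(h)=\mu\{B(x,h)\}$. Let $N_k(x)$ be the set of indices of the $k$ observations nearest to $x$, and $H_{k,x}$ the distance to the $k$th one. Ties are broken by independent uniform marks, which we regard as part of the covariates. Put

$$\hat m_k(x)=\frac1k\sum_{j\in N_k(x)}Y_j,\qquad \bar m_k(x)=\frac1k\sum_{j\in N_k(x)}m(X_j).$$

A superscript $-i$ means that observation $i$ is deleted. We compare the cross-validation criterion, the integrated squared error and the risk:

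$$\mathtt{CV}(k)=\frac1n\sum_{i=1}^n\{Y_i-\hat m_k^{-i}(X_i)\}^2,\qquad L(k)=\int(\hat m_k-m)^2d\mu,\qquad R(k)=R_n(k)=\mathrm EL(k).$$

Given $K=K_n\le n-2$, their smallest minimizers over $\{1,\dots,K\}$ are denoted by $\hat k$, $\tilde k$ and $k^*$, respectively. Thus $\tilde k$ is the best choice for the sample at hand, and $k^*$ is not random.

Two criteria are called *concordant* if each takes distinct values on $\{1,\dots,K\}$ and they put these $K$ numbers in the same order. They then have the same minimizer on every subrange $k_{1,n}\le k\le k_{2,n}$. A limit holds *for most $n$* if it holds along a set of integers of natural density one. This set may depend on the law of $(X,Y)$.

## 3. Asymptotics for the selected number of neighbors

Each result uses (H1) and at most one other assumption. In (H2) and (H3), $\gamma\in(0,1)$ is a constant, $n$ is large, and $X,X'$ are drawn from $\mu$ independently of each other and of the sample.

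**(H1)** The operator $m$ is bounded and measurable. The error $\varepsilon$ is independent of $X$ and has mean $0$, variance $1$ and a log-concave density.

**(H2)** There are sets $S_n$ with $\mu(S_n)\le n^{-\gamma}$ such that, with probability at least $1-n^{-\gamma}$, the $\lfloor n^\gamma\rfloor$ nearest neighbors of $X$ all lie in $S_n$.

**(H3)** For $k=\lfloor n^\gamma\rfloor$, we have $\Pr\{N_k(X)\cap N_k(X')\ne\emptyset\}\le n^{-\gamma}$.

**(H4)** The space $\mathcal F$ is the flat torus $\mathbb R^p/\mathbb Z^p$, the law $\mu$ has a positive $C^\infty$ density $f$, and $m$ is $C^\infty$ and not constant.

Assumption (H1) allows Gaussian, Laplace, logistic and uniform errors. Assumption (H2) says that a small part of the sample supplies almost all neighbors, and (H3) says that two queries nevertheless rarely share one. Both are verified for Gaussian curves in Section 4. The torus in (H4) removes boundary effects.

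**Theorem 3.1.** *Assume (H1) and let $0<\sigma_1<\sigma_2$. There is a constant $C$, depending only on $\sigma_1,\sigma_2$ and $\sup|m|$, such that*

$$\int_{\sigma_1}^{\sigma_2}{\Pr}_\sigma(\mathtt{CV}\text{ and }L\text{ are not concordant})\,d\sigma\le C\Big(\frac{K^{11}}n\Big)^{1/5}\ln n .$$

*In particular, if $K_n\le n^c$ with $c<1/11$, then for Lebesgue-almost every $\sigma$ we have $\Pr(\hat k=\tilde k)\to1$ for most $n$.*

**Theorem 3.2.** *Assume (H1) and $K_n\le n^{\gamma/64}$.*

*(i) Under (H2), for every $\sigma>0$, $\mathtt{CV}$ and $L$ are concordant with probability $1-O(n^{-\gamma/64})$.*

*(ii) Under (H3), for almost every $\sigma$, we have $\Pr(\hat k=\tilde k=k^*)\to1$ for most $n$.*

Under (H4), let $\nu=4/p$, let $v_p$ be the volume of the unit ball and $\nabla^2$ the Laplacian, and put

$$b_0=\frac{v_p^{-\nu}}{4(p+2)^2}\int\Big(\nabla^2m+\frac{2\nabla m\cdot\nabla f}f\Big)^2f^{1-\nu},\qquad \kappa=\Big(\frac{\sigma^2n^\nu}{\nu b_0}\Big)^{1/(1+\nu)},\qquad \Delta_n=\Big(\frac{\kappa^4}n\Big)^{1/3}.$$

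We shall see that $b_0>0$, so that $\kappa\asymp n^{4/(p+4)}$ and $\Delta_n\asymp\kappa^{1-p/12}$. Let $Z$ be the minimizer of $u^2+\mathbb W(u)$, where $\mathbb W$ is a two-sided standard Brownian motion. Its law is Chernoff's distribution [4].

**Theorem 3.3.** *Assume (H1) and (H4), fix any $\sigma>0$, and take $K=n-2$. Then $k^*/\kappa\to1$, and $\hat k/k^*\to1$ in probability.*

*(i) If $p\ge13$, then $\Pr(|\hat k-k^*|\le1)\to1$. Moreover $\Pr(\hat k=\tilde k=k^*)\to1$ for most $n$.*

*(ii) If $p=12$, then $\hat k-k^*=O_P(n^\eta)$ for every $\eta>0$.*

*(iii) If $p\le11$, then $\hat k-k^*=O_P(\Delta_n)$ and $\limsup\Pr(\hat k=k^*)\le1/2$. If also $p\notin\{3,6\}$, then*

$$\frac{\hat k-k^*}{\Delta_n}\ \xrightarrow{\ d\ }\ \Big\{\frac{16(1+\theta)p^2}{(p+4)^2}\Big\}^{1/3}Z,\qquad 
\theta=\begin{cases}1,&p=1,2,\\ \Pr\{\nabla f(X)=0\},&p=4,5,\\ 0,&7\le p\le11.\end{cases}$$

The number twelve arises as follows. Near the optimum, consecutive risks differ by about $\kappa^{-3}$, while the noise in $\mathtt{CV}(k+1)-\mathtt{CV}(k)$ has order $(\kappa\sqrt n)^{-1}$. The two balance at $\kappa=n^{1/4}$.

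## 4. Application: the cross-validated estimator

**(i) Gaussian curves.** Let $X$ be a centered Gaussian element of a separable Hilbert space, with the norm distance and covariance eigenvalues $\lambda_j\asymp j^{-\alpha}$, where $\alpha>1$. Brownian motion and the Brownian bridge in $L^2[0,1]$ have $\alpha=2$.

**Corollary 4.1.** *Such a covariate satisfies (H2) and (H3) for some $\gamma>0$. Hence there is $c>0$, depending only on its law, such that for $K_n\le n^c$,*

$$\Pr\Big\{L(\hat k)=\min_{k\le K_n}L(k)\Big\}=1-O(n^{-c})$$

*for every $\sigma>0$ and every $m$ and $\varepsilon$ satisfying (H1).*

The proof shows that these neighbors lie within distance $O\{(\ln n)^{(1-\alpha)/2}\}$ with high probability. For a Hölder operator, the variance therefore matches the usual bias bound when $k$ is a power of $\ln n$. Such values are inside the admissible range.

**(ii) Pointwise behavior.** Since $\hat k$ can be replaced by a deterministic number, no supremum over $k$ is needed.

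**Corollary 4.2.** *Consider the setting of Theorem 3.3, or that of Theorem 3.2(ii) with $\sigma$ and $n$ as there and $k^*\to\infty$. For every $x\in\mathcal F$,*

$$\hat k^{1/2}\{\hat m_{\hat k}(x)-\bar m_{\hat k}(x)\}\xrightarrow{\ d\ }\mathcal N(0,\sigma^2).$$

*If moreover $|m(y)-m(x)|\le Cd(x,y)^\beta$ for all $y$, and $\phi_x(h_n)\ge2k^*/n$, then*

$$\hat m_{\hat k}(x)-m(x)=O_P\{h_n^\beta+(k^*)^{-1/2}\}.$$

Compared with Corollary 4.1 of [11], both ends of the search range are replaced by $k^*$. The bound here holds in probability rather than almost completely.

**(iii) Accuracy of the selected number.** For $p\le2$ and $7\le p\le11$, the constant in Theorem 3.3(iii) is known, and $\Delta_n$ can be replaced by $(\hat k^4/n)^{1/3}$. The quantiles of $Z$ thus give an asymptotic confidence interval for $k^*$ that requires no estimate of $m$, $f$ or $\sigma$.

## 5. Proofs of the results of Sections 3 and 4

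The letters $c$ and $C$ denote positive constants, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. From now on $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^\top$. We use three tools.

**(T1)** (Carbery and Wright [3].) If $\Pi$ is a nonzero polynomial of degree at most two in a log-concave random vector, then $\Pr(|\Pi|\le t)\le C(t/\|\Pi\|_2)^{1/2}$ and $\|\Pi\|_q\le C_q\|\Pi\|_2$. The constants do not depend on the law or the dimension.

**(T2)** Let $F$ be a symmetric function of the sample, and let $F^{-1}$ be any function not involving observation 1. For $q\ge2$,

$$\|F-\mathrm EF\|_q\le C_q\sqrt n\,\|F-F^{-1}\|_q .$$

This is Burkholder's inequality for the Doob martingale, whose increments have norm at most $2\|F-F^{-1}\|_q$.

**(T3)** Suppose that $u_j$ and $u_j^{-i}$ have mean zero given all observations except the $j$th, that $u_j^{-i}$ does not involve observation $i$, and that the construction is symmetric in the labels. Then $\mathrm Eu_iu_j=\mathrm E(u_i-u_i^{-j})(u_j-u_j^{-i})$ for $i\ne j$. Therefore

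$$\mathrm E\Big(\sum_ju_j\Big)^2\le n\,\mathrm Eu_1^2+n^2\,\mathrm E(u_1-u_1^{-2})^2 .$$

This type of argument is due to Rogers and Wagner [21].

Let $W_k$ be the matrix of leave-one-out weights. It has zero diagonal and $k$ entries equal to $1/k$ in each row. Let $\beta_k$ be the vector with entries $\beta_{i,k}=\bar m_k^{-i}(X_i)-m(X_i)$, and put $A(k)=n^{-1}|\beta_k+\sigma W_k\varepsilon|^2$. Then

$$\mathtt{CV}(k)=\frac{\sigma^2|\varepsilon|^2}n+A(k)-\frac{2\sigma}n\varepsilon^\top\beta_k-\frac{2\sigma^2}n\varepsilon^\top W_k\varepsilon .\tag{1}$$

Given the covariates, the last two terms have second moments at most $C|\beta_k|^2/n^2$ and $C/(nk)$. Put $D(k)=\mathtt{CV}(k)-\sigma^2|\varepsilon|^2/n-L(k)$.

**Lemma 5.1.** *Assume (H1) and $k\le n-2$. Let $\zeta_k$ be the larger of the values of $\mathrm E\{\bar m_k(X)-m(X)\}^4$ for the sample sizes $n-1$ and $n$. Uniformly for bounded $\sigma$,*

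$$\mathrm E\{A(k)-L(k)\}^2\le\frac{C(\zeta_k+k^{-2})}n,\qquad \mathrm ED(k)^2\le\frac Cn,\qquad \operatorname{Var}L(k)\le C\Pr\{N_k(X)\cap N_k(X')\neq\emptyset\}.$$

• *Proof of Lemma 5.1.* Deleting observation $j$ changes $\hat m_k(x)$ only if $j\in N_k(x)$, and then by a difference of two responses divided by $k$. Given the covariates, the change in $\{\hat m_k(x)-m(x)\}^2$ thus has $L^2$ norm at most

$$Ck^{-1}\{|\bar m_k(x)-m(x)|+k^{-1/2}\}\,\mathbf 1_{\{j\in N_k(x)\}}.\tag{2}$$

Apply (T3) to $u_j=\{\hat m_k^{-j}(X_j)-m(X_j)\}^2-L^{-j}(k)$. We have $\mathrm Eu_1^2\le C(\zeta_k+k^{-2})$. By (2) and symmetry,

$$\mathrm E(u_1-u_1^{-2})^2\le \frac{C(\zeta_k^{1/2}+k^{-1})}{nk}\le \frac{C(\zeta_k+k^{-2})}n .$$

For each $x$, only $k$ indices contribute to (2). Hence $n^{-1}\sum_jL^{-j}(k)-L(k)$ has second moment at most $C(\zeta_k^{1/2}+k^{-1})/n^2$. This proves the first bound, and the second follows from (1). Finally, the Efron–Stein inequality and (2) give

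$$\operatorname{Var}L(k)\le\sum_j\mathrm E\{L(k)-L^{-j}(k)\}^2\le Ck^{-2}\,\mathrm E|N_k(X)\cap N_k(X')| .\qquad\square$$

By Chebyshev's inequality, for every $t>0$,

$$\Pr(\mathtt{CV}\text{ and }L\text{ are not concordant})\le\frac{CK}{nt^2}+\Pr\Big\{\min_{k<l\le K}|L(k)-L(l)|\le t\Big\}.\tag{3}$$

It remains to exclude near-ties. We do so first through $\sigma$, in the spirit of the isolation lemma of [16], and then through hubs.

• *Proof of Theorem 3.1.* Use the same $(X_i,\varepsilon_i)$ for all $\sigma$. For $k<l$, the difference $L(k)-L(l)$ is a polynomial of degree at most two in $\sigma$. Given the covariates, the coefficient $V$ of $\sigma^2$ is a quadratic form in $\varepsilon$ with mean

$$\delta=1/k-1/l\ge(l-k)/K^2 .$$

By (T1), $\Pr(|V|\le s)\le C(s/\delta)^{1/2}$. Factoring the polynomial shows that $\{\sigma:|L(k)-L(l)|\le t\}$ has length at most $4(t/|V|)^{1/2}$. Hence, for $t\ge1/n$,

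$$\int_{\sigma_1}^{\sigma_2}{\Pr}_\sigma\{|L(k)-L(l)|\le t\}\,d\sigma\le C\int_0^1\Pr(|V|\le t/s^2)\,ds\le C(t/\delta)^{1/2}\ln n .$$

The sum over all pairs is at most $CK^{5/2}t^{1/2}\ln n$. Taking $t=K^{-3/5}n^{-2/5}$ in (3) proves the inequality.

Let $p_n(\sigma)$ be the probability of non-concordance. If $c<1/11$, the inequality gives $\sum_np_n(\sigma)/n<\infty$ for almost every $\sigma$. By Kronecker's lemma the Cesàro means of $p_n(\sigma)$ tend to zero, so $p_n(\sigma)\to0$ for most $n$. $\square$

• *Proof of Theorem 3.2.* (i) Let $I=\{j:X_j\in S_n\}$, and let $\omega$ be the $\mu$-measure of $\{x:N_K(x)\not\subset I\}$. By (H2) and Markov's inequality, with probability at least $1-2n^{-\gamma/2}$ we have

$$|I|\le n^{1-\gamma/2}\quad\text{and}\quad\omega\le n^{-\gamma/2}.$$

Fix such covariates, and let $k<l\le K$. The coefficient of $\varepsilon_j^2$ in $L(k)-L(l)$ is $\sigma^2g_j$, where

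$$g_j=k^{-2}\mu\{x:j\in N_k(x)\}-l^{-2}\mu\{x:j\in N_l(x)\}.$$

We have $\sum_jg_j=1/k-1/l\ge K^{-2}$ and $\sum_{j\notin I}|g_j|\le2\omega$. For large $n$, the Cauchy–Schwarz inequality on $I$ gives $\sum_jg_j^2\ge K^{-4}n^{\gamma/2-1}/4$.

The variables $\varepsilon_j^2-(\mathrm E\varepsilon_1^3)\varepsilon_j-1$ are nonzero and mutually orthogonal. The $j$th one is orthogonal to every monomial of degree at most two other than $\varepsilon_j^2$. Bessel's inequality therefore gives, conditionally on the covariates,

$$\|L(k)-L(l)\|_2\ge cK^{-2}n^{\gamma/4-1/2}.$$

Take $t=n^{\gamma/8-1/2}$. By (T1), the right side of (3) is at most

$$C(Kn^{-\gamma/4}+K^3n^{-\gamma/16}+n^{-\gamma/2})=O(n^{-\gamma/64}).$$

(ii) Take $t=n^{-\gamma/4}$. By Lemma 5.1 and (H3), both $\max_k|D(k)|$ and $\max_k|L(k)-R(k)|$ are at most $t$ with probability $1-O(Kn^{-\gamma/2})$. On this event the three criteria are concordant, provided that $|R(k)-R(l)|>4t$ for all $k<l\le K$.

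Now $R(k)-\sigma^2/k$ does not depend on $\sigma$. So the proviso fails on a subset of $[\sigma_1,\sigma_2]$ of length at most $CK^4t\le Cn^{-\gamma/8}$. For almost every $\sigma$, the sum of $1/n$ over the failing $n$ is thus finite, and these $n$ have density zero. $\square$

• *Proof of Theorem 3.3.* An event is called *negligible* if its probability is $O(n^{-a})$ for every $a$. For deterministic $v$, we write $U\prec v$ if $\|U\|_q\le C_{q,\eta}n^\eta v$ for all $q$ and all $\eta>0$, uniformly in the indices involved. This relation is preserved by sums, products and maxima over polynomially many indices. Put $\rho=\kappa^{-1/4}\asymp(\kappa/n)^{1/p}$. Let $\mathcal K$ be the set of integers in $[\kappa/C_0,C_0\kappa]$, where $C_0$ is a large constant.

*Step 1: the risk.* Let $b(t)$ and $v(t)$ be the $\mu$-averages over $x$ of the squared bias and of the variance of $m$ on the ball of mass $t$ centered at $x$. The mass $T=\phi_x(H_{k+1,x})$ has the $\mathrm{Beta}(k+1,n-k)$ law. Given $T$, the $k$ nearest points form an independent sample from that ball. Hence

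$$R_n(k)=\frac{\sigma^2}k+\mathrm Eb(T)+\frac{\mathrm Ev(T)}k,\qquad \mathrm ET^s=\frac{\Gamma(k+1+s)\Gamma(n+1)}{\Gamma(k+1)\Gamma(n+1+s)} .$$

By Taylor's formula and the symmetry of balls, $b$ and $v$ have expansions to every order in powers of $t^{2/p}$, with $b(t)\sim b_0t^\nu$ and $v(t)=O(t^{2/p})$.

If $b_0=0$, then $\operatorname{div}(f^2\nabla m)=0$, and integrating against $m$ shows that $m$ is constant. If $b(t)=0$ for some $t>0$, the set on which $m$ is maximal is open and closed, with the same conclusion. Since $b$ is continuous, $b(t)\asymp t^\nu$ on $(0,1]$. Thus

$$R(k)\asymp k^{-1}+(k/n)^\nu,\qquad 1\le k\le n-2 .\tag{4}$$

For $k\asymp\kappa$, expand until the remainder is $O(n^{-10})$. Increasing $k$ by one multiplies $\mathrm ET^s$ by $1+s/(k+1)$. Increasing $n$ by one multiplies it by $1-s/(n+1+s)$. With $R_n'(k)=R_n(k+1)-R_n(k)$ and $\psi(u)=u^{\nu-1}-u^{-2}$, we obtain uniformly

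$$R_n'(k)=\frac{\sigma^2}{\kappa^2}\{\psi(k/\kappa)+o(1)\},\qquad R_n'(k+1)-R_n'(k)=\frac{\sigma^2}{\kappa^3}\{\psi'(k/\kappa)+o(1)\},$$

and

$$R_{n+1}'(k)-R_n'(k)\le-c/(n\kappa^2).\tag{5}$$

The function $\psi$ vanishes only at $1$, and $\psi'(1)=1+\nu$. Consequently $k^*/\kappa\to1$ and, with $\Delta=|k-k^*|$,

$$R(k)-R(k^*)\ge \frac{c\Delta(\Delta-1)}{\kappa^3}\ \text{ on }\mathcal K,\qquad R(k)-R(k^*)\sim\frac{(1+\nu)\sigma^2\Delta^2}{2\kappa^3}\ \text{ if }1\ll\Delta\ll\kappa .\tag{6}$$

*Step 2: the neighbor graph.* Let $r_i(j)$ be the rank of $X_j$ among the neighbors of $X_i$, and let $i(r)$ be the index of rank $r$. Binomial tail bounds on a grid of cubes give, for all $k$,

$$\sup_xH_{k,x}\prec(k/n)^{1/p},\qquad\#\{i:r_i(j)\le k\}\prec k,\qquad\mu\{x:j\in N_k(x)\}\prec k/n .\tag{7}$$

For $k\asymp\kappa$ they also give $H_{k,x}\asymp\rho$ for all $x$, outside a negligible event. We need the finer bound

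$$\#\{i:r_i(j)=r\}\prec1,\qquad r\le2C_0\kappa .\tag{8}$$

Take $j=n$. The $q$th factorial moment of this count is at most $n^q\Pr\{r_1(n)=\dots=r_q(n)=r\}$. Outside a negligible event, the event in braces forces $X_1,\dots,X_q$ into the set $\Lambda$ of points $x$ such that $d(x,X_n)<1/4$ and $B(x,d(x,X_n))$ contains between $r-q$ and $r-1$ of the points $X_{q+1},\dots,X_{n-1}$.

Along a ray $x=X_n+te$, the balls $B(x,t)$ are nested, and their mass increases at a rate of at least $ct^{p-1}$. The $t^{p-1}dt$-measure of the part of the ray in $\Lambda$ is thus at most $C$ times a sum of $q$ spacings of a uniform sample. Polar coordinates and Minkowski's inequality give $\|\mu(\Lambda)\|_q\le C_q/n$. Since $\Lambda$ is independent of $X_1,\dots,X_q$, every factorial moment is bounded. This proves (8).

Let $P_r$ be the matrix with entries $\mathbf 1_{\{r_i(j)=r\}}$, so that $W_k=k^{-1}\sum_{r\le k}P_r$. The matrix $P_r^\top P_r$ is diagonal, with the counts (8) as entries. For $k<l$ in $\mathcal K$ and $\Delta=l-k$, it follows that

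$$\|P_r\|_{op}\prec1,\qquad\|W_k\|_{op}\prec1,\qquad\|W_l-W_k\|_{op}\prec\Delta/\kappa,\qquad\|W_k\|_F^2=n/k .\tag{9}$$

Next define

$$G(x,y)=\nabla m(x)\cdot(y-x)\,\frac{f(x)}{f(y)}\,\mathbf 1_{\{d(x,y)<1/4\}} .$$

Then $m(y)-m(x)=G(x,y)+O\{d(x,y)^2\}$, and $G(x,X)$ has mean zero given $d(x,X)$. Put

$$V_{i,r}=m(X_{i(r)})-m(X_i),\qquad G_{i,r}=G(X_i,X_{i(r)}),\qquad S_{i,k}=\sum_{r\le k}V_{i,r}=k\beta_{i,k}.$$

Given $X_i$ and the distances to it, the $G_{i,r}$ are independent and centered. By Hoeffding's inequality, $S_{i,l}-S_{i,k}\prec\rho\sqrt\Delta+\rho^2\Delta$ for ranks up to $2C_0\kappa$. Hence, on $\mathcal K$,

$$S_{i,k}\prec\sqrt\kappa,\qquad\beta_{i,k}\prec\kappa^{-1/2},\qquad\beta_{i,l}-\beta_{i,k}\prec\frac{\sqrt\Delta}\kappa\Big(\rho+\sqrt{\Delta/\kappa}\Big).\tag{10}$$

*Step 3: localization.* The same argument and (4) give $\hat m_k(x)-m(x)\prec R(k)^{1/2}$ for every $k$ and $x$, and likewise for the leave-one-out fits. Deleting one observation changes an affected squared error by $\prec R(k)^{1/2}/k$. By (7), it changes $nA(k)$ and $nL(k)$ by $\prec R(k)^{1/2}$. In particular,

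$$R_{n-1}(k)-R_n(k)\prec R(k)^{1/2}/n.\tag{11}$$

Note that $\mathrm EA(k)=R_{n-1}(k)$. By (T2), (T1) and (1), both $L(k)-R(k)$ and $\mathtt{CV}(k)-\sigma^2|\varepsilon|^2/n-R(k)$ are

$$\prec\{R(k)/n\}^{1/2}\le CR(k)(\kappa/n)^{1/2}.$$

Thus $R(\hat k)/R(k^*)$ and $R(\tilde k)/R(k^*)$ tend to one in probability. By (4) and (6), so do $\hat k/k^*$ and $\tilde k/k^*$. We may therefore work on $\mathcal K$.

*Step 4: a local expansion.* Put

$$w(\Delta)=\frac{\sqrt\Delta}{\kappa\sqrt n},\qquad\tau(\Delta)=\Delta^{-1/2}+\rho+\sqrt{\Delta/\kappa},\qquad\Xi(k)=\varepsilon^\top(kW_k-k^*W_{k^*})\varepsilon .$$

We claim that for each $\eta>0$, with probability tending to one, the following bounds hold for all $k\in\mathcal K$ with $\Delta=|k-k^*|\ge1$:

$$|A(k)-A(k^*)-R(k)+R(k^*)|\le n^\eta w(\Delta)\tau(\Delta),\tag{12}$$

$$\Big|\mathtt{CV}(k)-\mathtt{CV}(k^*)-R(k)+R(k^*)+\frac{2\sigma^2}{nk^*}\Xi(k)\Big|\le n^\eta w(\Delta)\tau(\Delta).\tag{13}$$

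With $Q(k)=\sum_iS_{i,k}^2$, we have

$$A(k)=\frac{Q(k)}{nk^2}+\frac{\sigma^2}k+\frac{2\sigma}n\beta_k^\top W_k\varepsilon+\frac{\sigma^2}n\Big(|W_k\varepsilon|^2-\frac nk\Big).$$

Let $k<l$ be in $\mathcal K$ and $\Delta=l-k$. By (9) and (10), the quantities

$$\frac{|\beta_l-\beta_k|}n,\qquad\frac{|W_l^\top\beta_l-W_k^\top\beta_k|}n,\qquad\frac{\|W_l^\top W_l-W_k^\top W_k\|_F}n$$

are all $\prec w(\Delta)\tau(\Delta)$. By (T1), so are the increments of the last two terms of $A$, and those of $\varepsilon^\top\beta_k/n$. Moreover $\varepsilon^\top(kW_k)\varepsilon\prec\sqrt{n\kappa}$. So the increment from $k^*$ of the last term of (1) equals $-2\sigma^2\Xi/(nk^*)$, up to an error of the same order.

In view of (11), it remains to treat $\bar Q(k)/(nk^2)$, where a bar denotes centering. Deleting a point removes one term of $Q(k)$, and changes $\prec\kappa$ other terms by $\prec\rho\sqrt\kappa$ each. By (T2), $\bar Q(k)\prec\sqrt n\,\kappa^{3/2}\rho$. Hence $\bar Q(k)(k^{-2}-l^{-2})/n\prec w(\Delta)\rho$.

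Now write $Q(l)-Q(k)=F+2M$, where

$$F=\sum_i\sum_{r=k+1}^l\{2S_{i,r-1}(V_{i,r}-G_{i,r})+V_{i,r}^2\},\qquad M=\sum_i\sum_{r=k+1}^lS_{i,r-1}G_{i,r}.$$

Each summand of $F$ is $\prec1$. Deleting $X_1$ removes the $\Delta$ summands with $i=1$ and affects $\prec\kappa$ other indices $i$. For each of these, one neighbor leaves the rank window and one enters. The summand of each remaining neighbor changes by $\prec\rho^3$. By (T2), $\bar F\prec\sqrt n\,\kappa(1+\Delta\rho^3)$, and so

$$\bar F/(n\kappa^2)\prec w(\Delta)(\Delta^{-1/2}+\rho).$$

For $M$ the bound (T2) is too weak, so we group the terms by neighbor instead of by query. (This was suggested by the representation of sums over stopping sets as stochastic integrals; see [13].) We have $M=\sum_ju_j$ with

$$u_j=\sum_{i\ne j}S_{i,r_i(j)-1}\,G(X_i,X_j)\,\mathbf 1_{\{k<r_i(j)\le l\}} .$$

Given all points except $X_j$, both $r_i(j)$ and $S_{i,r_i(j)-1}$ depend on $X_j$ only through $d(X_i,X_j)$. So $u_j$ is conditionally centered, and (T3) applies. By (8) and (10), $u_1\prec\Delta\rho\sqrt\kappa$.

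Deleting $X_2$ affects $u_1$ in three ways. It removes the term $i=2$. It alters the indicator only when $r_i(1)\in\{k+1,l+1\}$. It changes each of the other $\prec\Delta$ terms by $\prec\rho^2$. Thus, by (8),

$$u_1-u_1^{-2}\prec\rho\sqrt\kappa+\Delta\rho^2 .$$

Outside a negligible event, this difference vanishes unless $d(X_1,X_2)\le C\rho$, which has probability $O(\kappa/n)$. Therefore

$$\mathrm EM^2\le Cn^\eta\{n\Delta^2\rho^2\kappa+n\kappa(\rho^2\kappa+\Delta^2\rho^4)\}\le Cn^{1+\eta}\kappa^2\rho^2\Delta .$$

The variable $M$ is additive in the interval $(k,l]$. Splitting intervals into dyadic pieces, as in the Rademacher–Menshov inequality, shows that the maximum over intervals of length at most $\Delta$ with one end at $k^*$ obeys the same bound, up to a factor $C\ln^2n$. Summing over dyadic $\Delta$, we find that $|M|/(n\kappa^2)\le n^\eta\rho\,w(\Delta)$ for all such intervals, with probability tending to one. This proves (12) and (13).

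Given the covariates, an increment of $\Xi$ over $\Delta$ ranks has variance between $n\Delta$ and $2n\Delta$. By (T1) and (13), with probability tending to one,

$$|\mathtt{CV}(k)-\mathtt{CV}(k^*)-R(k)+R(k^*)|\le n^\eta w(\Delta)=n^\eta\Delta_n^{3/2}\sqrt\Delta\,\kappa^{-3}\quad\text{on }\mathcal K.\tag{14}$$

*Step 5: $p\ge12$.* Part (ii) and the first claim of (i) follow by comparing (14) with (6).

For $p\ge13$ we have $\Delta_n^3\asymp n^{-\delta}$, with $\delta=(p-12)/(p+4)$. Call $n$ exceptional if $|R_n'(k)|\le n^{-\delta/8}\kappa^{-3}$ for some $k\in\mathcal K$. By (5), a given $k$ makes at most $C(1+N^{1-\delta/8}/\kappa)$ integers of $[N,2N]$ exceptional. Only $O(\kappa)$ values of $k$ are involved, so the exceptional integers have density zero.

For the other $n$, (6) gives

$$R(k)-R(k^*)\ge cn^{-\delta/8}\Delta^2\kappa^{-3}\quad\text{for all }k\in\mathcal K .$$

By (14), $\Pr(\hat k=k^*)\to1$. By (12), $A(k)-A(k^*)$ obeys the same lower bound with a smaller constant, with probability tending to one. Lemma 5.1 gives $\mathrm E\{A(k)-L(k)\}^2\le Cn^{\eta-\delta}\kappa^{-6}$. By Chebyshev's inequality,

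$$\Pr(\tilde k\ne k^*)\le o(1)+Cn^{\eta-3\delta/4}\sum_{\Delta\ge1}\Delta^{-4}\to0 .$$

*Step 6: $p\le11$.* By (6) and (14), $|\hat k-k^*|\le n^\eta\Delta_n$ with probability tending to one. Both $\Delta_n$ and $\kappa/\Delta_n$ grow like positive powers of $n$. So for small $\eta$, the right side of (13) is $o\{w(\Delta_n)\}$ uniformly on this range.

Write $k=k^*+u\Delta_n$ and $\Xi_n(u)=\Xi(k)/\sqrt{n\Delta_n}$, interpolated linearly. Since $w(\Delta_n)=\Delta_n^2\kappa^{-3}$, we have uniformly for $|u|\le n^\eta$

$$\frac{\mathtt{CV}(k)-\mathtt{CV}(k^*)}{\sigma^2w(\Delta_n)}=\frac{R(k)-R(k^*)}{\sigma^2\Delta_n^2\kappa^{-3}}-\frac{2\kappa}{k^*}\,\Xi_n(u)+o_P(1).\tag{15}$$

By (6), the first term on the right tends to $(1+\nu)u^2/2$ locally uniformly, and it exceeds $cu^2$ for $|u|\ge1$. By (T1), $\mathrm E|\Xi_n(u)-\Xi_n(u')|^4\le C|u-u'|^2$. Kolmogorov's chaining argument then shows that $\Xi_n$ is tight and that $\mathrm E\sup_{|u|\le U}|\Xi_n(u)|^4\le CU^2$. Summing over dyadic $U$ gives $\hat k-k^*=O_P(\Delta_n)$.

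We now use de Jong's theorem [5, Theorem 5.2]. A quadratic form in independent copies of a standardized variable, with a symmetric matrix of zero diagonal, is asymptotically normal if the operator norm of the matrix is negligible compared with the standard deviation of the form.

Let $h$ be a compactly supported step function, and put $h_r=h\{(r-k^*)/\Delta_n\}$. By (9), $\|\sum_rh_rP_r\|_{op}\prec\Delta_n$, which is smaller than $\sqrt{n\Delta_n}$ by a power of $n$. The conditional variance of $\sum_rh_r\,\varepsilon^\top P_r\varepsilon$ is

$$n\sum_rh_r^2+\sum_i\sum_rh_r\,h_{r'},\qquad\text{where } r'=r_{i(r)}(i).\tag{16}$$

First take $h=\mathbf 1_{(0,u]}$. Then (16) is at least $n\Delta_n\{u+o(1)\}$, and de Jong's theorem applies conditionally on the covariates. With $\Phi$ the standard normal distribution function, (15) gives

$$\limsup\Pr(\hat k=k^*)\le\Phi\{(1+\nu)u^{3/2}/4\}.$$

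Letting $u\to0$ gives the bound $1/2$.

For the limit law we must locate the reverse rank $r'$. Let $r-k^*=O(\Delta_n)$, $j=i(r)$ and $s=d(X_i,X_j)\asymp\rho$. By Bernstein's inequality, $r$ and $r'$ differ from $n\phi_{X_i}(s)$ and $n\phi_{X_j}(s)$ by $\prec\sqrt\kappa$. Expanding $f$, we get

$$r'-r-nv_ps^p\,\nabla f(X_i)\cdot(X_j-X_i)\prec\sqrt\kappa,$$

and the gradient term is $O(\kappa^{3/4})$. There are three cases.

- If $p\le2$, then $\Delta_n\gg\kappa^{3/4}$, and $(r'-r)/\Delta_n\to0$ in probability.
- If $p=4$ or $5$, then $\kappa^{1/2}\ll\Delta_n\ll\kappa^{3/4}$. The same limit holds on $\{\nabla f(X_i)=0\}$. On the complement, $|r'-r|/\Delta_n\to\infty$ in probability, because the direction of $X_j-X_i$ has a bounded conditional density.
- If $p\ge7$, then $\Delta_n\ll\sqrt\kappa$. Given $X_i$ and its $r$ nearest neighbors, the number of points in $B(X_j,s)\setminus B(X_i,s)$ is binomial with variance of order $\kappa$. Hence $|r'-r|/\Delta_n\to\infty$ in probability.

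By exchangeability and bounded convergence, (16) equals $n\Delta_n\{(1+\theta)\int h^2+o_P(1)\}$ in each case. The Cramér–Wold device and tightness show that $\Xi_n$ converges in law to $(1+\theta)^{1/2}\mathbb W$, locally uniformly. The limit of (15) is therefore

$$(1+\nu)u^2/2-2(1+\theta)^{1/2}\mathbb W(u).$$

This process has an almost surely unique minimizer, and $(\hat k-k^*)/\Delta_n$ is tight. So the minimizers converge in law [12]. By Brownian scaling, the limit is distributed as $\{4(1+\theta)^{1/2}/(1+\nu)\}^{2/3}Z$, which is the stated law. $\square$

• *Proof of Corollary 4.1.* We use a change of measure of a kind that is standard in rate-distortion theory [6]. For large $s$, let $J=s^{1/\alpha}$ and $a_j=s\lambda_j/(1+s\lambda_j)$. The sums $\sum a_j$, $\sum a_j^2$ and $\sum\ln(1+s\lambda_j)$ all have order $J$.

Let $u_j$ and $v_j$ be the standardized principal scores of $x$ and $y$. Define a probability $\mathbb Q_x(dy)=e^{\iota(x,y)}\mu(dy)$ by

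$$\iota(x,y)=\tfrac12\sum_j\{\ln(1+s\lambda_j)+a_ju_j^2\}-\tfrac s2\|y-x\|^2 .$$

Under $\mathbb Q=\mu(dx)\mathbb Q_x(dy)$ we have $v_j=a_ju_j+(1-a_j)^{1/2}\xi_j$, where the $u_j$ and $\xi_j$ are independent standard normal variables. Then $s\|y-x\|^2=\sum_ja_j\{\xi_j-(1-a_j)^{1/2}u_j\}^2$. So $\iota$ has mean

$$I(s)=\tfrac12\sum_j\{\ln(1+s\lambda_j)-a_j(1-a_j)\}\asymp J,$$

where the lower bound uses $\ln(1+s\lambda_j)\ge a_j$. For $\eta\in(0,1/4]$, choose $s$ with $I(s)=(1-2\eta)\ln n$. Then $J\asymp\ln n$, uniformly in $\eta$. Bernstein's inequality gives

$$\mathbb Q(|\iota-I|>\eta\ln n)\le2n^{-c\eta^2}.$$

For $J<j\le2J$ we have $a_j(1-a_j)\ge c_0>0$. Under $\mathbb Q$, the corresponding $v_j$ are independent and centered, with variances $1-a_j(1-a_j)\le1-c_0$. Let $S_n$ be the set of $y$ for which the average of these $v_j^2$ is at most $1-c_0/2$. Chi-square tail bounds give $\mu(S_n)\le n^{-c_1}$ and $\mathbb Q(y\notin S_n)\le n^{-c_1}$, with $c_1\in(0,1]$ independent of $\eta$. Fix $\eta=c_1/6$.

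The set $B_x=\{y:\iota(x,y)\ge(1-3\eta)\ln n\}$ is a ball centered at $x$, or is empty. The expected number of sample points in $B_X\setminus S_n$ is at most

$$n\cdot n^{3\eta-1}\,\mathbb Q(y\notin S_n)\le n^{-c_1/2}.$$

On the other hand, outside a set of $x$ of measure at most $4n^{-c\eta^2}$,

$$\mu(B_x)\ge n^{\eta-1}\,\mathbb Q_x(|\iota-I|\le\eta\ln n)\ge n^{\eta-1}/2 .$$

Except with polynomially small probability, $B_X$ thus contains at least $n^\eta/4$ sample points, all of them in $S_n$. This proves (H2) for every small enough $\gamma$.

The squared radius of $B_X$ is at most $s^{-1}\sum_j\{\ln(1+s\lambda_j)+a_ju_j^2\}$. This is at most $C_1J^{1-\alpha}$ with probability at least $1-e^{-J}$. Outside an event of polynomially small probability, a shared neighbor therefore forces $\|X-X'\|^2\le4C_1J^{1-\alpha}$. By Markov's inequality with $t=(\delta J)^\alpha$, the latter event has probability at most

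$$e^{2C_1tJ^{1-\alpha}}\prod_j(1+2t\lambda_j)^{-1/2}\le\exp\{(2C_1\delta^\alpha-c\delta)J\}.$$

Since $\alpha>1$, this is polynomially small for a small fixed $\delta$. So (H3) holds for every small enough $\gamma$. The last assertion follows from Theorem 3.2(i). $\square$

• *Proof of Corollary 4.2.* In both settings $\hat k/k^*\to1$ in probability. The errors, listed by increasing distance to $x$, are independent and identically distributed. The first claim is therefore Anscombe's central limit theorem for a random number of summands [1]. For the second, $B(x,h_n)$ contains at least $3k^*/2$ sample points with probability tending to one. When moreover $\hat k\le3k^*/2$, we have $|\bar m_{\hat k}(x)-m(x)|\le Ch_n^\beta$. $\square$

## 6. Concluding remarks

In the models studied here, high dimension slows down the estimation of $m$ but makes the best number of neighbors easier to identify. That number becomes small, so consecutive values are well separated compared with the noise of cross-validation. For Gaussian curves, hubs also break the remaining near-ties.

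The results have several limits. The functional theorems concern ranges bounded by a small power of $n$, and the exponents $1/11$ and $\gamma/64$ are not claimed to be sharp. The transition at dimension twelve is proved only on the torus, and the limit laws for $p=3,6,12$ are not identified. All proofs use uniform weights and homoscedastic log-concave errors. Distance-based kernel weights remain open, as do the selectors proposed in [11] for conditional distributions, densities, medians and modes.
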